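# Tuning the Lasso by Pairwise Tests: A Short Proof of the Optimality Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Chichignoud, Lederer, and Wainwright that their calibration scheme for the Lasso attains the oracle's sup-norm bound up to a factor of three. The proof places the unknown regression vector on the Lasso path, at tuning parameter zero. The assumption on the Lasso then becomes one of the scheme's own tests, and both conclusions are instances of a single inequality. This is a streamlined form of Lepski's argument. We also shorten the verification of the assumption for diagonally dominant designs and show by example that the factor three is sharp.

## 1. Introduction

Error bounds for the Lasso (Tibshirani, 1996) require a tuning parameter that dominates the noise, and they deteriorate as this parameter grows. The best bound therefore belongs to a parameter that is unknown in practice. Chichignoud et al. (2016) proposed to select the parameter by comparing Lasso solutions in pairs, in the manner of Lepski (1990). Their main result, Theorem 3 of the published version, states that this scheme, called AV$_\infty$, loses at most a factor of three against the oracle bound. The result has since been carried over to logistic regression (Li and Lederer, 2019) and to general regularized estimators (Laszkiewicz et al., 2021).

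This note concerns the proof. The original one bounds the selected parameter by contradiction and then bounds the error by a second calculation. Deterministic versions of Lepski's argument are well known; see Mathé (2006). So are variants based on intersecting confidence intervals (Goldenshluger and Nemirovski, 1997; Devroye et al., 2016, Section 4.2). The shortest proof we know, and the closest to ours, is that of Jain et al. (2022, Lemma 3). It treats a slightly different rule in a metric space and adapts at once to AV$_\infty$. It is direct and has one chain of inequalities for each conclusion.

Both that proof and the original handle two kinds of inequalities: error bounds, which compare an estimate with the target, and tests, which compare two estimates. We observe that one kind suffices, because *an error bound is a test against tuning parameter zero*. The only calculation left is to concatenate two tests.

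The gain over Jain et al. is modest. One inequality replaces their two chains, but it is used twice, and unfolding the two uses recovers Lepski's argument. We thus claim a simpler organization and not a logically different proof. Remark 4 shows that neither use can be dropped.

Section 2 states the theorem and a sufficient condition on the design. Section 3 gives an example in which our bound is attained, and Section 4 concludes. The theorem is proved in Appendix A, which relies on no other result. Appendix B contains the remaining proofs.

*Notation:* We write $\|\cdot\|_q$ for the $\ell_q$-norm, $[p]:=\{1,\dots,p\}$, and $x_+:=\max\{x,0\}$. The restriction of a vector $\beta$ to an index set $A$ is $\beta_A$.

## 2. Background and Methodology

We first recall the setting of Chichignoud et al. (2016) and then state their guarantee.

### 2.1 Framework

The data follow the model
$$
Y=X\beta^*+\varepsilon, \tag{Model}
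$$
with design $X\in\mathbb R^{n\times p}$, regression vector $\beta^*\in\mathbb R^p$, and random noise $\varepsilon\in\mathbb R^n$. We impose no condition on the law of $\varepsilon$. For each $\lambda>0$, fix a solution
$$
\widehat\beta_\lambda\in\operatorname*{arg\,min}_{\beta\in\mathbb R^p}\Big\{\frac{\|Y-X\beta\|_2^2}{n}+\lambda\|\beta\|_1\Big\}. \tag{Lasso}
$$
The penalty dominates the noise on the event
$$
\mathcal T_\lambda:=\big\{4\|X^\top\varepsilon\|_\infty/n\le\lambda\big\}.
$$
These events increase with $\lambda$. The Lasso enters the theorem only through the following hypothesis.

**Assumption $\ell_\infty(C)$.** For every $\lambda>0$, we have $\|\widehat\beta_\lambda-\beta^*\|_\infty\le C\lambda$ on $\mathcal T_\lambda$.

The candidate tuning parameters form a grid $\Lambda=\{\lambda_1,\dots,\lambda_N\}$ with $0<\lambda_1<\dots<\lambda_N$.

**Definition 1 (Oracle tuning parameter).** For $\delta\in(0,1)$, set
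$$
\lambda^*_\delta:=\min\{\lambda\in\Lambda:\ \mathbb P(\mathcal T_\lambda)\ge1-\delta\}.
$$

As in the original paper, this set is assumed to be non-empty. Then
$$
\mathbb P(\mathcal T_{\lambda^*_\delta})\ge1-\delta. \tag{1}
$$

The grid may depend on the data, as it does for the usual choice $\lambda_N=\lambda_{\max}:=2\|X^\top Y\|_\infty/n$. In that case, we read $\mathbb P(\mathcal T_\lambda)$ in Definition 1 as $F(\lambda)$, where $F$ is the distribution function of $4\|X^\top\varepsilon\|_\infty/n$. Then $\lambda^*_\delta$ is at least the $(1-\delta)$-quantile of $F$, so (1) remains true.

### 2.2 The Calibration Scheme and Its Guarantee

Fix a constant $\overline C$. We say that two tuning parameters *pass the test*, written $\lambda'\sim\lambda''$, if
$$
\|\widehat\beta_{\lambda'}-\widehat\beta_{\lambda''}\|_\infty\le\overline C(\lambda'+\lambda''). \tag{2}
$$
This relation is symmetric.

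**Definition 2 (AV$_\infty$).** The selected tuning parameter is
$$
\hat\lambda:=\min\{\lambda\in\Lambda:\ \lambda'\sim\lambda''\text{ for all }\lambda',\lambda''\in\Lambda\cap[\lambda,\infty)\}.
$$

The minimum exists because $\lambda_N$ qualifies. This is the rule of Chichignoud et al. with the denominators cleared.

**Theorem 3 (Optimality of AV$_\infty$; Chichignoud et al., 2016).** *Let Assumption $\ell_\infty(C)$ hold, let $\overline C\ge C$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$
\hat\lambda\le\lambda^*_\delta
\qquad\text{and}\qquad
\|\widehat\beta_{\hat\lambda}-\beta^*\|_\infty\le\overline C(\hat\lambda+2\lambda^*_\delta)\le3\overline C\lambda^*_\delta. \tag{3}
$$

The proof in Appendix A sets $\widehat\beta_0:=\beta^*$ and reads the two conclusions off the chains
$$
\lambda'\sim0\sim\lambda''
\qquad\text{and}\qquad
\hat\lambda\sim\lambda^*_\delta\sim0 .
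$$
Passing through a middle parameter $m$ adds $2\overline Cm$ to the bound in (2). This costs nothing in the first chain, and it produces the factor three in the second.

**Remark 4 (Both chains are needed).** Take $\Lambda=\{1,2\}$ and $C=\overline C=1$. Replace the sup-norm distances among $\widehat\beta_0,\widehat\beta_1,\widehat\beta_2$ by arbitrary symmetric numbers $d_{ab}$, so that the assumption reads $d_{0\lambda}\le\lambda$ for $\lambda\ge\lambda^*_\delta$. It holds in both of the following cases.

- If $\lambda^*_\delta=1$ and $(d_{01},d_{02},d_{12})=(1,2,4)$, then $\hat\lambda=2>\lambda^*_\delta$. The only triangle inequality that fails is the one with middle point $0$.
- If $\lambda^*_\delta=2$ and $(d_{01},d_{02},d_{12})=(7,2,3)$, then $\hat\lambda=1$ and the error is $7>3\lambda^*_\delta$. The only triangle inequality that fails is the one with middle point $\lambda^*_\delta$.

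Hence a proof that uses only the assumption, the rule, and triangle inequalities among these vectors must pass through both middle points.

### 2.3 A Condition on the Design Matrix

To apply Theorem 3, one has to verify Assumption $\ell_\infty(C)$. The longest proof in the original paper does this for diagonally dominant designs, using an inclusion between convex bodies and their support functions. That step can be shortened as well.

Let $S$ be the support of $\beta^*$, and suppose in this subsection that $\widehat\Sigma:=X^\top X/n$ has unit diagonal. For a positive integer $\tilde s$, call $\widehat\Sigma$ *diagonally dominant with parameters $(\tilde s,\nu)$* if
$$
\sum_{k\in T}|\widehat\Sigma_{jk}|\le\nu
\qquad\text{for all } j\in[p] \text{ and all } T\subset[p]\setminus\{j\}\text{ with }|T|\le\tilde s .
$$

**Lemma 5 (Diagonal dominance).** *If this condition holds with $\tilde s\ge4|S|$ and $\nu<1$, then Assumption $\ell_\infty(C)$ holds with $C=\frac{3}{4(1-\nu)}$.*

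See Appendix B.1 for the proof, which follows the approach of Lounici (2008) for pairwise incoherence. Lemma 6 of Chichignoud et al. requires $\tilde s\ge9|S|$ and gives $C=\frac5{4(1-\nu)}$. Our smaller value of $C$ comes only from retaining the factor $1/2$ in the optimality conditions. Inserting it into Theorem 3 gives the following bound.

**Corollary 6.** *Under the conditions of Lemma 5, AV$_\infty$ with $\overline C=\frac3{4(1-\nu)}$ satisfies $\|\widehat\beta_{\hat\lambda}-\beta^*\|_\infty\le\frac{9}{4(1-\nu)}\lambda^*_\delta$ with probability at least $1-\delta$.*

## 3. An Example

The proof of Theorem 3 ignores the structure of the Lasso, so one might hope that a longer argument yields a better constant. Under the hypotheses of the theorem, it cannot.

Let $n=p=2$ and $\eta\in(0,1/8]$. Choose an invertible $X$ and a deterministic $\varepsilon$ such that
$$
\frac{X^\top X}{n}=\begin{pmatrix}1+\eta&2\\2&4\end{pmatrix},
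\qquad
\frac{X^\top\varepsilon}{n}=\begin{pmatrix}1/4\\-2\eta\end{pmatrix},
\qquad\text{and let}\quad
\beta^*=\begin{pmatrix}-1\\3\end{pmatrix}.
$$
Take $\overline C=1$ and $\Lambda=\{\lambda_1,1,\lambda_{\max}\}$, where $\lambda_1:=(1-4\eta)/(1+4\eta)$.

**Proposition 7 (Sharpness).** *In this example, Assumption $\ell_\infty(1)$ holds, $\lambda^*_\delta=1$ for every $\delta\in(0,1)$, and $\hat\lambda=\lambda_1$. Moreover,*
$$
\|\widehat\beta_{\hat\lambda}-\beta^*\|_\infty=\overline C(\hat\lambda+2\lambda^*_\delta)=\lambda_1+2,
$$
*which tends to $3$ as $\eta\to0$.*

The calculation is in Appendix B.2. The design here is nearly collinear and not normalized, so better constants remain possible for special classes of designs.

## 4. Conclusions

Once the regression vector is regarded as the point of the path at tuning parameter zero, the guarantee for AV$_\infty$ reduces to a rule for concatenating two tests. The proof uses only symmetry and the triangle inequality. It therefore applies unchanged to any family of estimators that satisfies the analogue of Assumption $\ell_\infty(C)$ in some metric. The substantial work in an application lies in establishing that assumption with a known constant.

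## Appendix A. Proof of Theorem 3

Extend the relation (2) to $\Lambda\cup\{0\}$ by the convention $\widehat\beta_0:=\beta^*$. By the triangle inequality,
$$
a\sim m\sim b\quad\Longrightarrow\quad\|\widehat\beta_a-\widehat\beta_b\|_\infty\le\overline C(a+2m+b). \tag{4}
$$
Work on $\mathcal T_{\lambda^*_\delta}$, which has probability at least $1-\delta$. For every grid point $\lambda\ge\lambda^*_\delta$, the event $\mathcal T_\lambda$ holds, so Assumption $\ell_\infty(C)$ and $C\le\overline C$ give $\lambda\sim0$. By (4) with $m=0$, any two such points pass the test, and thus $\hat\lambda\le\lambda^*_\delta$. By Definition 2, we then have $\hat\lambda\sim\lambda^*_\delta\sim0$, and (4) is the error bound in (3). $\blacksquare$

## Appendix B. Remaining Proofs

### B.1 Proof of Lemma 5

Work on $\mathcal T_\lambda$, and set $\Delta:=\widehat\beta_\lambda-\beta^*$ and $M:=\|\Delta\|_\infty$. The first step is standard; compare Lounici (2008, Lemma 1). The optimality conditions read
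$$
\widehat\Sigma\Delta=X^\top\varepsilon/n-\lambda z/2,
$$
where $z$ is a subgradient of $\|\cdot\|_1$ at $\widehat\beta_\lambda$. Hence $\|\widehat\Sigma\Delta\|_\infty\le3\lambda/4$. Since $z_k\Delta_k=|\Delta_k|$ for $k\notin S$, we also have
$$
0\le\Delta^\top\widehat\Sigma\Delta\le\tfrac{3\lambda}4\|\Delta_S\|_1-\tfrac\lambda4\|\Delta_{S^c}\|_1 .
$$
It follows that $\|\Delta\|_1\le4\|\Delta_S\|_1\le\tilde sM$.

Now pick $j$ with $|\Delta_j|=M$. Let $t$ be the $\tilde s$-th largest of the numbers $a_k:=|\widehat\Sigma_{jk}|$, $k\ne j$, with $t:=0$ if there are fewer than $\tilde s$ of them. From $a_k\le(a_k-t)_++t$, we obtain
$$
\sum_{k\ne j}a_k|\Delta_k|\le M\Big(\sum_{k\ne j}(a_k-t)_++\tilde st\Big)\le\nu M .
$$
The last step holds because the bracket is the sum of the $\tilde s$ largest $a_k$, or of all of them if there are fewer. As $\widehat\Sigma_{jj}=1$, we conclude that $M\le|(\widehat\Sigma\Delta)_j|+\nu M\le3\lambda/4+\nu M$. $\blacksquare$

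### B.2 Proof of Proposition 7

**The path.** We have $X^\top Y/n=(21/4-\eta,\ 10-2\eta)^\top$, so $\lambda_{\max}=20-4\eta$. For $\lambda\in[\lambda_1,\lambda_{\max}]$, define
$$
u_\lambda:=\frac{(1-\lambda)_+}{4\eta},
\qquad
v_\lambda:=\frac{\lambda_{\max}-\lambda}8-\frac{u_\lambda}2 .
$$
Then $0\le u_\lambda\le u_{\lambda_1}=1+\lambda_1<2$ and $0\le v_\lambda\le5/2$. Substitution gives
$$
\frac1nX^\top\Big(Y-X\binom{u_\lambda}{v_\lambda}\Big)=\binom{\min\{\lambda/2,\ (1+\lambda)/4\}}{\lambda/2}.
$$
Both entries lie in $[0,\lambda/2]$, and the first equals $\lambda/2$ whenever $u_\lambda>0$. The optimality conditions therefore hold. By strict convexity, $\widehat\beta_\lambda=(u_\lambda,v_\lambda)^\top$.

**The assumption.** The event $\mathcal T_\lambda$ holds exactly when $\lambda\ge1$, so $\lambda^*_\delta=1$. For $\lambda\in[1,\lambda_{\max}]$, the absolute errors in the two coordinates are $1$ and $(4+4\eta+\lambda)/8$, and both are at most $\lambda$. For $\lambda>\lambda_{\max}$, the solution is zero and the error is $3\le\lambda$.

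**The selected parameter.** The solutions at $\lambda_1$ and $1$ differ by $1+\lambda_1$ in the first coordinate and by less in the second, so $\lambda_1\sim1$. The tests involving $\lambda_{\max}$ pass because all coordinates lie in $[0,5/2]$. Hence $\hat\lambda=\lambda_1$. The error in the first coordinate is $u_{\lambda_1}+1=\lambda_1+2$, which equals the upper bound $\overline C(\hat\lambda+2\lambda^*_\delta)$ in (3). $\blacksquare$
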